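# Testing direction shifts under observations invariant by a compact group

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistician sees a Gaussian vector $X+v$ only up to the action of a compact group $G$. For $O(d)$ acting on matrices, this is known to contract Fisher information by a factor of at most about $2\|v\|^2/d$. We determine what replaces $d$ for every compact group, finite or continuous, in every representation. It is the smallest squared Gaussian width $m(G)$ of an orbit in the unit sphere of an irreducible subspace. Every invariant observation contracts Fisher information and Kullback–Leibler divergence by the factor $2R^2/m(G)$ on the ball of radius $R$, and the constant 2 is optimal. For Rényi divergence of order $\alpha$ between shifts at distance $\Delta$, the transition from strong contraction to none occurs at $R^2+(\alpha-1)R\Delta\asymp m(G)$, with universal constants. We then show that $m(G)$ is at least the smallest dimension of a nonzero orbit, and agrees with it up to logarithms. For finite groups in dimension $n$ it is $O(\log^2 n)$, which is sharp. These results determine when parameter symmetries yield *privacy amplification by synthetic data release* under Gaussian output perturbation, for generators of any architecture.

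## 1. Introduction

Let $n\ge2$, let $G$ be a closed subgroup of $O(n)$, and let $X\sim\mathcal N(0,I_n)$. A randomized map $f$ is *$G$-invariant* if $f(gy)$ and $f(y)$ have the same law for all $g\in G$ and $y\in\mathbb R^n$. Given $v,w\in\mathbb R^n$, we consider the test

$$H_0:Y\sim X+v,\qquad H_1:Y\sim X+w,$$

when only $f(Y)$ is available. The observation may be a Gram matrix, a spectrum, or an unlabeled weighted graph. It may also be any number of samples from a generative model whose parameter $Y$ matters only up to symmetries.

Pierquin et al. (2026a) treated $O(d)$ acting on $\mathbb R^{d\times k}$ by left multiplication. For Gaussian noise, they bound the Fisher information in direction $H$ by

$$I_f(v)[H]\le\frac{2\|v\|^2}{2\|v\|^2+d-1}\|H\|^2.\tag{1}$$

They explain (1) by counting the $d-1$ angular directions that cannot be observed, and they present rotations as one tractable case among the symmetries of learning models. Their proof differentiates along rotations and uses identities specific to this action. It gives nothing for discrete symmetries, and its conclusion is local in the shift.

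We ask: *which symmetries hide a shift, and up to what signal strength?* One number $m(G)$ answers both questions. It controls contraction for all invariant observations and at finite distance (Theorem 3). A converse holds for every group (Theorem 4). Finally, the dimension count is a valid guarantee for every compact group, and it misses only logarithmic terms (Theorem 5).

The same experiment is studied under the name of orbit recovery. There, divergences and Fisher information are described through moment tensors and invariant polynomials (Abbe et al., 2018; Bandeira et al., 2020; Fan et al., 2024). Those general results fix the group and let the noise grow, so they do not locate the transition in high dimension. Romanov et al. (2021) locate an estimation threshold for cyclic shifts of a random signal. We know of no earlier characterization with constants independent of the group and the dimension.

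Section 4 gives the application to privacy and Section 5 treats non-invariant noise. The proofs are in the Appendix.

## 2. Setting and notation

Norms are Euclidean, and $c,C>0$ are universal constants. We write $dg$ for the Haar probability measure and $\Gamma\sim dg$ for a random element independent of everything else. The Rényi divergence of order $\alpha\ge1$ is $D_\alpha$, with $D_1$ the Kullback–Leibler divergence. Thus $D_\alpha(X+v,X+w)=\alpha\|v-w\|^2/2$.

We assume that $G$ fixes no nonzero vector, that is, $\int g\,dg=0$. This loses nothing. The component of $Y$ in the fixed subspace is an invariant statistic, independent of the rest, and contributes its full divergence.

Set

$$Q_v=\mathcal L(\Gamma(X+v))=\mathcal L(X+\Gamma v).$$

Let $I(v)[H]$ and $I_f(v)[H]$ be the Fisher informations at $t=0$ of the families $Q_{v+tH}$ and $\mathcal L(f(X+v+tH))$.

**Proposition 1** (Reduction to the orbit). *For every $G$-invariant $f$,*

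$$D_\alpha(f(X+v),f(X+w))\le D_\alpha(Q_v,Q_w),\qquad I_f(v)[H]\le I(v)[H],$$

*with equality when $f(y)$ is the orbit $Gy$.*

This classical fact follows from data processing. Indeed, $f(X+v)$ has the law of $f(\Gamma(X+v))$, and a uniform point of an orbit can be sampled from the orbit alone.

**Definition 1** (Effective dimension). *Let $\omega(u)=\mathbb E\max_{g\in G}\langle X,gu\rangle$ be the Gaussian width of the orbit of $u$. Define*

$$m=m(G)=\min\{\omega(u)^2:\ \|u\|=1,\ u\text{ lies in an irreducible invariant subspace}\}.$$

The minimum is attained, because there are finitely many irreducible subspaces up to equivariant isometry. It is positive, because no unit vector is fixed. It does not depend on multiplicities.

The next inequality connects $m$ to information. A distribution on $G$ must be far from uniform if its mean is to retain a direction.

**Proposition 2** (Entropy cost of an orientation). *For every probability measure $\nu$ on $G$,*

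$$\Big\|\int g\,d\nu(g)\Big\|_{\rm op}^2\le\frac{2}{m}\,D_1(\nu,dg).$$

It is an explicit form of the duality between Gaussian suprema and subgaussian estimates on compact groups, in the spirit of Marcus and Pisier (1981).

## 3. Releasing $f(X+v)$ when $X$ is standard Gaussian

A sample from $Q_v$ carries at most $\|v\|^2/2$ nats about $\Gamma$. By Proposition 2, the posterior mean $B(y)=\mathbb E[\Gamma\mid X+\Gamma v=y]$ therefore satisfies $\mathbb E\|B\|_{\rm op}^2\le\|v\|^2/m$. When $v$ moves with velocity $H$, the mixture $Q_v$ is transported by the field $B(y)H$. So the mixture moves much more slowly than its components. Adding the noise gradually during this motion converts the slow speed into a small divergence.

**Theorem 3** (Contraction for every compact group). *Let $\|v\|,\|w\|\le R$, $\Delta=\|v-w\|$ and $\rho=\min\{1,R^2/m\}$. Let $f$ be any $G$-invariant release.*

*(a) For every $H\in\mathbb R^n$,*

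$$I_f(v)[H]\le\frac{2\rho}{1+\rho^2}\|H\|^2,\qquad D_1(f(X+v),f(X+w))\le\frac{2\rho}{1+\rho^2}\cdot\frac{\Delta^2}{2}.$$

*(b) If $\alpha\ge1$ and $8(\alpha-1)R\Delta<m$, then*

$$D_\alpha(f(X+v),f(X+w))\le\frac{4R^2}{m-8(\alpha-1)R\Delta}\cdot\frac{\alpha\Delta^2}{2}.$$

The factor in (a) is at most $2R^2/m$, and it is below one whenever $R^2<m$. Neither the constant 2 nor the threshold $R^2=m$ can be improved uniformly over groups. Rotations attain the first and signed permutations attain the second (Remark 9).

For each individual group, the theorem stops at the right scale. For $0<\Delta\le R$, define the contraction coefficient

$$\eta_\alpha(R,\Delta)=\sup\Big\{\frac{D_\alpha(Q_v,Q_w)}{\alpha\Delta^2/2}:\ \|v\|,\|w\|\le R,\ \|v-w\|=\Delta\Big\}.$$

**Theorem 4** (Location of the transition). *Let $\alpha\ge1$, $0<\Delta\le R$ and $\kappa=R^2+(\alpha-1)R\Delta$. Then*

$$1-8\sqrt{m/\kappa}\ \le\ \eta_\alpha(R,\Delta)\ \le\ 8\kappa/m.$$

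*Moreover, a minimizer $u$ in Definition 1 satisfies $I(Ru)[u]\ge(1-\sqrt m/R)_+^2$.*

Taking $R=2\sqrt m$ in the last claim and using Theorem 3 gives

$$\frac1{16m}\le\sup_{v,H\ne0}\frac{I(v)[H]}{\|v\|^2\|H\|^2}\le\frac2m .$$

Thus, up to universal constants, a contraction factor $\|v\|^2/d$ is valid for a group exactly when $d\le m(G)$.

It remains to relate $m$ to the structure of the action. Let $\ell=\min_{u\ne0}\dim(Gu)$ be the smallest number of directions that the symmetry hides at a nonzero point. Let $n_0$ be the smallest dimension of an irreducible subspace.

**Theorem 5** (Size of the effective dimension).

*(a) $c\log n_0\le m\le n_0$.*

*(b) $\ell\le m\le C\big(\ell\log(2+\ell)+\log^2n\big)$.*

*(c) For every sufficiently large power of two $n$, some finite subgroup of $O(n)$ has $m\ge c\log^2n$.*

Only the upper bound in (b) uses the classification of finite simple groups.

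By (a), the worst-case Fisher contraction factor tends to zero on every fixed ball exactly when $n_0\to\infty$. By (b), whenever $\ell\ge1$,

$$I_f(v)[H]\le\frac{2\|v\|^2}{\ell}\|H\|^2 .$$

This turns the counting heuristic behind (1) into a theorem for all compact groups. In the other direction, $m$ is polynomially large in $n$ only if $\ell$ is. No finite group, however large, hides all shifts in a ball of radius much greater than $\log n$.

For example:

- **Gram matrices.** For $O(d)$ acting on $\mathbb R^{d\times k}$, we have $\ell=d-1$ and $n_0=d$, so $d-1\le m\le d$. Theorem 3(a) agrees with (1) to leading order when $d$ is large and $\|v\|^2\ll d$. The bound (1) remains better when $\|v\|^2$ is of order $d$ or more.
- **Spectra.** For $O(d)$ acting by conjugation on traceless symmetric matrices, $\ell=d-1$. The normalized orbit of $\operatorname{diag}(d-1,-1,\dots,-1)$ has width $O(\sqrt d)$, by the usual bound on the top eigenvalue of a Gaussian matrix. Hence $m\asymp d$, although $n_0$ and $\dim G$ are of order $d^2$.
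- **Signed permutations** of $\mathbb R^d$. Here $\ell=0$ and $m=(2+o(1))\log d$.

## 4. Application to privacy amplification by synthetic data

A mechanism is $(\alpha,\varepsilon)$-Rényi differentially private (RDP) if its outputs on adjacent datasets have divergence $D_\alpha\le\varepsilon$ (Mironov, 2017).

Pierquin et al. (2025) showed that a few samples from a private linear generator leak less than its parameters. Pierquin et al. (2026a,b) showed that a gain survives unlimited release. For a linear generator of width $d$, their factor is of order $1/d$ in the limit of vanishing sensitivity. At finite sensitivity, Theorem 5.3 of Pierquin et al. (2026b) gives order $d^{-1/2}$, and they leave open whether the local rate can be recovered globally.

We allow any generator, that is, any measurable family $(P_\theta)_{\theta\in\mathbb R^n}$ of laws on a standard Borel space. Training produces a parameter $v$ with $\|v\|\le R$ and sensitivity at most $\Delta$. The curator draws $V=v+\sigma X$ and publishes $n_{\rm syn}$ independent samples from $P_V$.

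**Theorem 6** (Privacy amplification by symmetry). *Suppose that $P_{g\theta}=P_\theta$ for all $g\in G$ and all $\theta$. If $8(\alpha-1)R\Delta<\sigma^2m$, then for every $n_{\rm syn}\le\infty$ the release is $(\alpha,\varepsilon)$-RDP with*

$$\varepsilon=\frac{4R^2}{\sigma^2m-8(\alpha-1)R\Delta}\cdot\frac{\alpha\Delta^2}{2\sigma^2}.$$

*Suppose also that $P_\theta$ determines $G\theta$ on an invariant Borel set of full Lebesgue measure. Then, for all $\alpha\ge1$ and all parameters $v,w$, the privacy loss tends to $D_\alpha(Q_{v/\sigma},Q_{w/\sigma})$ as $n_{\rm syn}\to\infty$. In particular, for $\Delta\le R$, the worst-case loss of unlimited release is at least $(1-8\sigma\sqrt{m/\kappa})\,\alpha\Delta^2/(2\sigma^2)$, with $\kappa$ as in Theorem 4.*

For linear generators, this gives the rate $1/d$ at finite sensitivity. The same rate holds for deep linear generators with Gaussian input whose input and hidden widths are at least $d$. Rotating each of these layers gives a group with $\ell\ge d-1$.

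It also holds for bias-free transformers of residual width $d$ whose RMS normalizations have no learned gains. Every weight matrix of such a model reads from or writes to the residual stream, and a common rotation of that stream preserves the output (Ashkboos et al., 2024).

Discrete symmetries give much less. For tanh networks with hidden widths $d$ and no output bias, signed permutations of the hidden units have $n_0=d$ and an orbit of $2d$ points, so $m\asymp\log d$. More generally, a generator that is identifiable up to *any* finite orthogonal group has worst-case amplification factor tending to one under unlimited release when $R/(\sigma\log n)\to\infty$.

## 5. Releasing $f(X+v)$ when $X$ is not standard Gaussian

Following Pierquin et al. (2026a, Theorem 8), we allow an arbitrary additive component in the noise. Their bound pays for its whole second moment. It is enough to pay for the Wasserstein distance from the shifted component to the invariant laws.

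**Theorem 7** (Contraction for non-invariant noise). *Let $X=Z+\xi$, where $Z\sim\mathcal N(0,I_n)$. Let $\zeta$ have a $G$-invariant law, with $(\xi,\zeta)$ independent of $Z$. Then Theorem 3(a) holds with the assumption $\|v\|,\|w\|\le R$ replaced by*

$$\mathbb E\|v+\xi-\zeta\|^2\le R^2,\qquad\mathbb E\|w+\xi-\zeta\|^2\le R^2.$$

An invariant $\xi$ therefore costs nothing, since we can take $\zeta=\xi$.

Scale mixtures $X=\sqrt S\,Z$ are also covered. Revealing the independent scale $S$ gives $I_f(v)[H]\le2\,\mathbb E[S^{-2}]\,\|v\|^2\|H\|^2/m$. The radial Laplace density $\propto e^{-\beta\|x\|}$ corresponds to a Gamma variable $S$ of shape $(n+1)/2$ and rate $\beta^2/2$. For $n\ge4$ and every $G$, it satisfies

$$I_f(v)[H]\le\frac{2\beta^4\|v\|^2}{(n-1)(n-3)\,m}\|H\|^2 .$$

## 6. Conclusion

The thinnest orbit of a compact group determines, up to universal constants, the signal strengths and Rényi orders at which invariant observations strongly contract a Gaussian shift. Polynomial effective dimension requires continuous symmetry, and finite groups reach $\log^2n$ at most.

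Our statements are worst-case over a Euclidean ball. Below the transition, particular groups or shifts may contract more than the factor $R^2/m$. We have not determined whether the factor $\log(2+\ell)$ in Theorem 5 is needed. Non-compact symmetries such as rescalings, and noise injected during training, are not treated.

## Impact Statement

The privacy guarantees above require an enforced bound on the parameter norm, and they require that the perturbed parameters stay secret. They should not be used for privacy accounting without both conditions.

## References

Abbe, E., Pereira, J. M., and Singer, A. (2018). Estimation in the group action channel. arXiv:1801.04366.

Altschuler, J. M. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. Preprint.

Aschbacher, M. (2000). *Finite Group Theory*, 2nd edition. Cambridge University Press.

Ashkboos, S., Croci, M. L., Gennari do Nascimento, M., Hoefler, T., and Hensman, J. (2024). SliceGPT: Compress large language models by deleting rows and columns. In *ICLR*.

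Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*. arXiv:1702.08546.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2.

Cahill, J., Iverson, J. W., Mixon, D. G., and Packer, D. (2022). Group-invariant max filtering. Preprint.

Chourasia, R., Ye, J., and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. In *NeurIPS*.

Collins, M. J. (2008). Bounds for finite primitive complex linear groups. *Journal of Algebra*, 319.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49.

Fan, Z., Lederman, R. R., Sun, Y., Wang, T., and Xu, S. (2024). Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. *Annals of Statistics*. arXiv:2107.01305.

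Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018). Privacy amplification by iteration. In *FOCS*.

Gorodski, C., Lange, C., Lytchak, A., and Mendes, R. A. E. (2019). A diameter gap for quotients of the unit sphere. arXiv:1903.12619.

Green, B. (2020). On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Mathematical Journal*. arXiv:1802.01904.

Idier, J. and Collewet, G. (2014). Properties of Fisher information for Rician distributions and consequences in MRI. Research report.

Landazuri, V. and Seitz, G. M. (1974). On the minimal degrees of projective representations of the finite Chevalley groups. *Journal of Algebra*, 32.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Marcus, M. B. and Pisier, G. (1981). *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press.

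Mironov, I. (2017). Rényi differential privacy. In *CSF*.

Nebe, G., Rains, E. M., and Sloane, N. J. A. (2001). The invariants of the Clifford groups. *Designs, Codes and Cryptography*, 24.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2025). Privacy amplification through synthetic data: Insights from linear regression. In *ICML*.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2026a). Testing direction shifts under orthogonally invariant observations. In *ICML Workshop on Hypothesis Testing*.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2026b). Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.

Romanov, E., Bendory, T., and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science*, 3.

Schur, I. (1911). Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *Journal für die reine und angewandte Mathematik*, 139.

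van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60.

## A. Proofs

### A.1. Proof of Proposition 2

Let $B=\int g\,d\nu$. It is block diagonal in an orthogonal decomposition of $\mathbb R^n$ into irreducible subspaces. Hence $\|B\|_{\rm op}=\|Ba\|$ for a unit vector $a$ in one of them. The vector $Ba$ lies in the same subspace, so $\sqrt m\,\|Ba\|\le\omega(Ba)$.

For $\beta>0$, $x\in\mathbb R^n$ and $g'\in G$, the Gibbs variational principle and invariance of Haar measure give

$$\beta\langle x,g'Ba\rangle=\int\beta\langle x,g'ga\rangle\,d\nu(g)\le D_1(\nu,dg)+\log\int e^{\beta\langle x,ga\rangle}dg .$$

The right side does not depend on $g'$. Maximize over $g'$, put $x=X$, and take expectations. By Jensen's inequality,

$$\beta\,\omega(Ba)\le D_1(\nu,dg)+\beta^2/2 .$$

Optimizing over $\beta$ gives $\omega(Ba)^2\le2D_1(\nu,dg)$. ∎

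### A.2. Proof of Theorem 3

Spreading a shift over the time during which noise is added is an idea of Feldman et al. (2018); see also Altschuler and Chewi (2023). The derivative formula below is standard; see for instance Chourasia et al. (2021). The gain comes from applying these tools to the mixtures $Q_v$ and controlling their velocity by Proposition 2.

By Proposition 1 it suffices to treat $Q_v$ and $Q_w$. We may assume $R>0$. Put $\lambda=\alpha-1$.

**Interpolation.** Fix $\epsilon\in(0,1)$ and a continuous $s:[\epsilon,1]\to[0,\infty)$ with integral one. Let

$$v_t=w+\Big(\int_\epsilon^ts\Big)(v-w),$$

so that $\|v_t\|\le R$. Let $p_t$ and $q_t$ be the densities of $\sqrt tX+\Gamma v_t$ and $\sqrt tX+\Gamma w$. They coincide at $t=\epsilon$, and at $t=1$ they are the densities of $Q_v$ and $Q_w$.

The posterior of $\Gamma$ given $\sqrt tX+\Gamma v_t=y$ is

$$d\nu_{t,y}(g)=\frac{e^{\langle y,gv_t\rangle/t}\,dg}{\int e^{\langle y,g'v_t\rangle/t}\,dg'} .\tag{2}$$

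Let $B_t(y)=\int g\,d\nu_{t,y}(g)$. Write $p_t(y)=\int\varphi_t(y-gv_t)\,dg$, with $\varphi_t$ the density of $\mathcal N(0,tI)$. Differentiating gives

$$\partial_tp_t=\operatorname{div}\big(\tfrac12\nabla p_t-p_tb_t\big),\qquad\partial_tq_t=\tfrac12\operatorname{div}\nabla q_t,\qquad b_t=s(t)B_t(v-w).$$

Let $h_t=\log(p_t/q_t)$, and let $\pi_t$ be the probability density proportional to $e^{\lambda h_t}p_t$. The means of the mixture components are bounded. So $\nabla h_t$ is bounded, and all integrands below have Gaussian tails, uniformly in $t\in[\epsilon,1]$. For $\alpha>1$, integration by parts gives

$$\frac d{dt}\int p_t^\alpha q_t^{1-\alpha}=\int\big(\alpha e^{\lambda h_t}\partial_tp_t-\lambda e^{\alpha h_t}\partial_tq_t\big)=\alpha\lambda\int e^{\lambda h_t}p_t\Big(\langle b_t,\nabla h_t\rangle-\tfrac12\|\nabla h_t\|^2\Big).$$

Therefore

$$\frac d{dt}D_\alpha(p_t,q_t)=\alpha\,\mathbb E_{\pi_t}\Big[\langle b_t,\nabla h_t\rangle-\tfrac12\|\nabla h_t\|^2\Big].$$

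Differentiating $\int p_th_t$ gives the same formula for $\alpha=1$. Set $a_t^2=\mathbb E_{\pi_t}\|B_t\|_{\rm op}^2$ and $J_t^2=\mathbb E_{\pi_t}\|\nabla h_t\|^2$. By Cauchy–Schwarz and Proposition 2,

$$\frac d{dt}D_\alpha(p_t,q_t)\le\alpha\Big(s(t)\Delta\,a_tJ_t-\tfrac12J_t^2\Big),\qquad a_t^2\le\frac2m\,\mathbb E_{y\sim\pi_t}D_1(\nu_{t,y},dg).\tag{3}$$

**Proof of (a).** Here $\pi_t=p_t$, and the last expectation in (3) is the mutual information between $\Gamma$ and $\sqrt tX+\Gamma v_t$. Mutual information is at most the average divergence to any fixed reference law. With reference $\mathcal N(0,tI)$, it is at most $R^2/(2t)$. Since also $\|B_t\|_{\rm op}\le1$, we get $a_t^2\le\min\{1,\rho/t\}$. Maximizing (3) over $J_t$ and integrating,

$$D_1(Q_v,Q_w)\le\frac{\Delta^2}2\int_\epsilon^1s(t)^2\min\{1,\rho/t\}\,dt .$$

Choose $s(t)$ proportional to $\max\{1,t/\rho\}$ and let $\epsilon\to0$. The integral tends to

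$$\Big(\int_0^1\max\{1,t/\rho\}\,dt\Big)^{-1}=\Big(\rho+\frac{1-\rho^2}{2\rho}\Big)^{-1}=\frac{2\rho}{1+\rho^2}.$$

Finally, Fatou's lemma, applied with the nonnegative function $x\log x-x+1$ of the likelihood ratio, gives

$$I(v)[H]\le\liminf_{\delta\to0}2\delta^{-2}D_1(Q_{v+\delta H},Q_v).$$

This yields the Fisher bound.

**Proof of (b).** The denominator in (2) is at least one, by Jensen's inequality and $\int g\,dg=0$. Hence

$$D_1(\nu_{t,y},dg)\le\langle y,B_t(y)v_t\rangle/t .$$

Give $(g,y)$ the joint density proportional to $e^{\lambda h_t(y)}\varphi_t(y-gv_t)$. Then $y\sim\pi_t$, and the conditional law of $g$ is still $\nu_{t,y}$. Gaussian integration by parts in $y$ yields

$$\mathbb E_{\pi_t}\langle y,B_tv_t\rangle=\mathbb E\langle y,gv_t\rangle=\|v_t\|^2+t\lambda\,\mathbb E_{\pi_t}\langle\nabla h_t,B_tv_t\rangle\le R^2+t\lambda R\,a_tJ_t .$$

By (3), $a_t^2\le2R^2/(mt)+(2\lambda RJ_t/m)\,a_t$. Therefore

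$$a_t\le R\sqrt{\frac2{mt}}+\frac{2\lambda R}mJ_t .$$

The second term is absorbed by the negative term in (3). Whenever $4s(t)\lambda R\Delta<m$,

$$\frac1\alpha\frac d{dt}D_\alpha(p_t,q_t)\le s(t)\Delta R\sqrt{\frac2{mt}}\,J_t-\frac12\Big(1-\frac{4s(t)\lambda R\Delta}m\Big)J_t^2\le\frac{s(t)^2R^2\Delta^2}{t\,(m-4s(t)\lambda R\Delta)} .$$

Take $s(t)=2t/(1-\epsilon^2)$, which meets the condition for small $\epsilon$. Bound $s(t)$ by $2/(1-\epsilon^2)$ in the denominator, integrate, and let $\epsilon\to0$. We obtain

$$D_\alpha(Q_v,Q_w)\le\frac{2\alpha R^2\Delta^2}{m-8\lambda R\Delta}.\qquad∎$$

### A.3. Proof of Theorem 4

Let $u$ be a minimizer in Definition 1, and put $\lambda=\alpha-1$. Our test statistic is

$$F(y)=\max_{g\in G}\langle y,gu\rangle,$$

called a max filter by Cahill et al. (2022). It is invariant, convex and 1-Lipschitz, and $\mathbb EF(X)=\sqrt m$.

**Lemma 8.** *For $\alpha\ge1$ and $0<\Delta\le R$,*

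$$D_\alpha(Q_{Ru},Q_{(R-\Delta)u})\ge\frac{\alpha\Delta^2}2\Big(1-\frac{\sqrt m}R\Big)_+^2 .$$

*Proof.* Let $M(r,\mu)=\mu^{-1}\log\mathbb Ee^{\mu F(X+ru)}$ for $\mu>0$, and $M(r,0)=\mathbb EF(X+ru)$. We use three facts.

- $M$ is convex in $r$, by convexity of $F$ and Hölder's inequality.
- $M(r,\mu)\ge r+\mu/2$, because $F(y)\ge\langle y,u\rangle$.
- $\partial_\mu M\le1/2$. This is the Gaussian log-Sobolev inequality applied to $e^{\mu F/2}$, as in Herbst's argument (Ledoux, 2001, Chapter 5).

The third fact gives $M(0,\mu)\le\sqrt m+\mu/2$. Together with the first two, this implies

$$M(R,\mu)-M(R-\Delta,\mu)\ge\frac\Delta R\big(M(R,\mu)-M(0,\mu)\big)\ge\Delta\Big(1-\frac{\sqrt m}R\Big).$$

For any laws $P,Q$ and any statistic $T$ with exponential moments, Hölder's inequality gives

$$\frac1\alpha D_\alpha(P,Q)\ge\frac1\lambda\log\mathbb E_Pe^{\lambda T}-\frac1\alpha\log\mathbb E_Qe^{\alpha T}.$$

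At $\alpha=1$ the first term on the right is read as $\mathbb E_PT$, and this is the Gibbs principle. Take $T=\beta F$ with $\beta\ge0$. Then

$$\frac1\alpha D_\alpha(Q_{Ru},Q_{(R-\Delta)u})\ge\beta\big(M(R,\lambda\beta)-M(R-\Delta,\alpha\beta)\big)\ge\beta\Delta\Big(1-\frac{\sqrt m}R\Big)-\frac{\beta^2}2 .$$

Optimize over $\beta$. ∎

We now prove the theorem. The Fisher bound follows from Lemma 8 with $\alpha=1$ and $\Delta\to0$. The second-order expansion of $D_1$ is valid here because the mixtures have bounded means.

**Lower bound when $\lambda\Delta\le R$.** Then $\kappa\le2R^2$, and Lemma 8 gives

$$\eta_\alpha\ge1-2\sqrt m/R\ge1-2\sqrt{2m/\kappa}.$$

**Lower bound when $\lambda\Delta>R$.** Let $r=R+\lambda\Delta$, so that $\kappa=Rr$. The function $\Psi_a(y)=\log\int e^{a\langle y,gu\rangle}dg$ is convex in $a$ and vanishes at $a=0$. Hence

$$h:=\log\frac{dQ_{Ru}}{dQ_{(R-\Delta)u}}=\Psi_R-\Psi_{R-\Delta}-R\Delta+\frac{\Delta^2}2\ge\frac\Delta R\Psi_R-R\Delta+\frac{\Delta^2}2 .$$

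The function $\Psi_R$ is also invariant and convex in $y$, so

$$\mathbb E_{Q_{ru}}\Psi_R\ge\Psi_R(ru)=\log\int e^{\kappa\langle u,gu\rangle}dg=D_2(Q_{\sqrt\kappa u},Q_0)\ge\kappa-2\sqrt{\kappa m}.$$

The last equality is the usual second-moment formula for Gaussian mixtures. The last inequality is Lemma 8 at order 2, with radius and distance both equal to $\sqrt\kappa$.

By the Gibbs principle and $D_1(Q_{ru},Q_{Ru})\le\lambda^2\Delta^2/2$,

$$D_\alpha(Q_{Ru},Q_{(R-\Delta)u})=\frac1\lambda\log\mathbb E_{Q_{Ru}}e^{\lambda h}\ge\mathbb E_{Q_{ru}}h-\frac{\lambda\Delta^2}2\ge\frac{\alpha\Delta^2}2-\frac{2\Delta\sqrt{\kappa m}}R .$$

Since $\kappa\le2\alpha R\Delta$, this gives $\eta_\alpha\ge1-8\sqrt{m/\kappa}$.

**Upper bound.** If $8\kappa\ge m$, use $\eta_\alpha\le1$. Otherwise, apply Theorem 3(b) and the inequality $x/(m-y)\le(x+y)/m$, valid for $x,y\ge0$ with $x+y<m$. With $x=4R^2$ and $y=8\lambda R\Delta$, we get $\eta_\alpha\le8\kappa/m$. ∎

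**Remark 9** (Optimality of the constants in Theorem 3(a)). For $O(d)$ acting on $\mathbb R^d$, the Cramér–Rao inequality for $\|Y\|^2$ gives

$$I(v)[v/\|v\|]\ge\frac{2\|v\|^2}{2\|v\|^2+d}$$

(Idier and Collewet, 2014). Since $m\ge d-1$, the constant 2 cannot be lowered.

For signed permutations of $\mathbb R^d$, we have $m\le\omega(e_1)^2\le2\log(2d)$. Conversely, every orbit contains a vector $a=\sum_jc_j\mathbf 1_{[j]}$ with $c_j\ge0$, where $\mathbf 1_{[j]}=e_1+\dots+e_j$. It satisfies $\omega(a)=\sum_jc_j\omega(\mathbf 1_{[j]})$ and $\|a\|\le\sum_jc_j\sqrt j$. Splitting the coordinates into $j$ blocks gives

$$\omega(\mathbf 1_{[j]})/\sqrt j\ge\sqrt j\;\mathbb E\max_{i\le d/j}|X_i|\ge(1-o(1))\sqrt{2\log d}.$$

The last bound is uniform in $j$, as one sees by treating $j\le\log^2d$ and $j>\log^2d$ separately. So $m=(2+o(1))\log d$.

At $r=(1+\delta)\sqrt m$, with $\delta>0$ fixed, the first coordinate of $X+re_1$ is positive and largest in modulus with probability tending to one. Thus $\partial_r\mathbb E\|X+re_1\|_\infty\to1$, while the variance of this statistic is at most one. By Cramér–Rao, $I(re_1)[e_1]\to1$.

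### A.4. Proof of Theorem 5

We use Sudakov's minoration in the following form. If a probability measure on $Gu$ gives mass at most $1/N$ to every open ball of radius $\delta$ centered on its support, then $\omega(u)\ge c\delta\sqrt{\log N}$. Indeed, a maximal $\delta$-separated subset of the support then has at least $N$ points.

**Proof of (a).** Let $u$ be a unit vector in an irreducible subspace $E$. Then $\omega(u)\le\sqrt{\dim E}$, which gives $m\le n_0$.

By Schur's lemma, $\mathbb E\langle u,\Gamma u\rangle^2=1/\dim E$. Also $\mathbb E[1+\langle u,\Gamma u\rangle]=1$. Markov's inequality gives

$$\mathbb P(\|\Gamma u-u\|<1)=\mathbb P(\langle u,\Gamma u\rangle>1/2)\le\min\{4/n_0,\,2/3\}.$$

Sudakov's minoration gives $m\ge c\log n_0$.

**Proof that $m\ge\ell$.** Let $u\in E$ be a minimizer in Definition 1, with $E$ irreducible, and let $F$ be as in A.3. Let $X'$ be an independent copy of $X$. For $t>0$, set $\Phi(x)=\mathbb EF(x+tX')$.

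The function $\Phi$ is convex and invariant, and it depends only on the projection of $x$ on $E$. So it has a subgradient $a\in E$ at $\sqrt m\,u$. For every $g$,

$$\Phi(X)=\Phi(g^{-1}X)\ge\Phi(\sqrt m\,u)+\langle X,ga\rangle-\sqrt m\langle u,a\rangle .$$

Maximize over $g$ and take expectations. By minimality of $m$, we have $\omega(a)\ge\sqrt m\|a\|$. Hence $\mathbb E\Phi(X)\ge\Phi(\sqrt m\,u)$.

The left side equals $\sqrt{m(1+t^2)}$. On the orbit, $\langle u,x\rangle=1-\|x-u\|^2/2$. The inequality therefore reads

$$\sqrt m\big(\sqrt{1+t^2}-1\big)\ge\mathbb E\max_{x\in Gu}\Big\{t\langle X',x-u\rangle-\frac{\sqrt m}2\|x-u\|^2\Big\}.$$

The maximum is nonnegative, as $x=u$ shows. The orbit is a smooth submanifold. Let $\Pi$ be the orthogonal projection on its tangent space at $u$. Choosing $x=u+t\,\Pi X'/\sqrt m+o(t)$ shows that the maximum is at least $t^2\|\Pi X'\|^2/(2\sqrt m)+o(t^2)$. Divide by $t^2$ and apply Fatou's lemma:

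$$\frac{\sqrt m}2\ge\frac{\dim(Gu)}{2\sqrt m}.$$

Thus $m\ge\dim(Gu)\ge\ell$.

For the upper bound in (b), we need a crude estimate for finite groups. Its proof follows the usual analysis of primitive linear groups (Collins, 2008). That analysis was applied to other questions about orbit geometry by Green (2020) and Gorodski et al. (2019).

**Lemma 10.** *Every finite group $K\subset GL_n(\mathbb C)$ has an orbit on lines of size at most $\exp(C\log^2n)$.*

*Proof.* **Step 1: quasisimple groups.** Let $L$ be quasisimple, with simple quotient $S$, acting faithfully and irreducibly in dimension $n\ge2$. We claim that $|\mathrm{Out}\,S|$ and the size of some orbit on lines are both at most $\exp(C\log^2n)$. Every such orbit has size at most $|S|$, so finitely many $S$ may be ignored. By the classification, three cases remain.

- $S$ is of Lie type, of rank $r$ over $\mathbb F_q$. Then $|\mathrm{Aut}\,S|\le q^{Cr^2}$, and $n\ge q^{cr}$ by Landazuri and Seitz (1974).
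- $L$ is the double cover of $A_d$, with $d\ge8$. Then $|\mathrm{Aut}\,S|=d!$, and $n\ge2^{\lfloor d/2\rfloor-1}$ (Schur, 1911).
- $L=A_d$, with $d\ge8$. Then $|\mathrm{Out}\,S|=2$ and $n\ge d-1$.

The claim follows at once in the first two cases. In the third, the representation is the restriction of an irreducible representation of $S_d$ with Young diagram $\mu$, or one of two halves of it that are exchanged by the transposition $(1\,2)$. Let $d-k$ be the length of the longest row or column of $\mu$. By the branching rule, $A_{d-k}$ fixes a nonzero vector. This holds in both halves, since $(1\,2)$ normalizes $A_{d-k}$. So some orbit has size at most $d^k$.

If $k\ge1$, there are at least two ways to remove two boxes from $\mu$ in succession, and each lowers $k$ by at most two. By induction, $\mu$ has at least $2^{k/2}$ standard tableaux. Hence $2n\ge2^{k/2}$, and $d^k\le\exp(C\log^2n)$.

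**Step 2: reduction to primitive groups.** Pass to an irreducible subspace. It is induced from a primitive representation of a subgroup of index at most $n$. At the cost of a factor $n$, we may therefore assume that $K$ is primitive and $n\ge2$. By Clifford's theorem, normal subgroups act isotypically. In particular, abelian normal subgroups lie in the group $Z$ of scalars in $K$.

Let $N$ be the Fitting subgroup of $K$. Let $L=L_1\cdots L_s$ be the central product of the quasisimple components, with simple quotients $S_j$. The groups $N$ and $L$ commute, and $C_K(NL)=Z(NL)$ (Aschbacher, 2000, §31). This last group equals $Z$.

**Step 3: the index of $ZL$.** The center of $N$ is $Z$. If $N$ had nilpotency class $k\ge3$, the $(k-1)$-th term of its lower central series would be abelian, normal in $K$, and noncentral. Hence $N/Z$ is abelian.

Representatives of distinct cosets of $Z$ in $N$ are eigenvectors for conjugation by $N$, with distinct characters. They are therefore linearly independent matrices, and $|N/Z|\le n^2$. An element of $N$ has at most $n$ conjugates in each coset, because conjugates have equal determinants. Since $N/Z$ is generated by at most $2\log_2n$ elements,

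$$[K:C_K(N)]\le(n^3)^{2\log_2n}.$$

An element of $C_K(N)$ acting trivially on $\prod_jS_j$ centralizes the perfect group $L$, so it lies in $Z$. Consequently

$$[C_K(N):ZL]\le s!\prod_j|\mathrm{Out}\,S_j| .$$

**Step 4: choice of the line.** An irreducible $L$-submodule is a tensor product of faithful irreducible $L_j$-modules. Their dimensions $n_j\ge2$ satisfy $\prod_jn_j\le n$. Hence $s\le\log_2n$ and $\sum_j\log^2n_j\le\log^2n$. Take the tensor product of the lines from Step 1. Its $L$-orbit and the index $[K:ZL]$ both have size at most $\exp(C\log^2n)$. ∎

**Proof of the upper bound in (b).** Take a nonzero vector whose orbit has dimension $\ell$. Project it to a nonzero vector of an irreducible subspace $E$. Let $G^0$ be the identity component of $G$. Project again, $G^0$-equivariantly, to a nonzero vector $a$ of an irreducible $G^0$-submodule $W$ of $E\otimes\mathbb C$. Equivariant maps do not increase orbit dimensions. So the orbit of the line $[a]$ under the complexification of $G^0$ has complex dimension at most $\ell$.

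Fix a maximal torus $T$ and a system of positive roots, and let $\mu$ be the highest weight of $W$. The closure of the orbit of $[a]$ contains the orbit of the highest weight line, which is the unique closed orbit. The complex dimension of that closed orbit is the number of positive roots not orthogonal to $\mu$. This number is thus at most $\ell$. By Weyl's dimension formula, the irreducible module of highest weight $k\mu$ has dimension at most $k^\ell\dim W\le k^\ell n$.

We next handle the other components of $G$. Let $U$ be the space of highest weight vectors of weight $\mu$ in $E\otimes\mathbb C$. The stabilizer $G'$ of the isotypic component of $W$ has index at most $n$ in $G$. Let $K\subset G'$ be the subgroup preserving $T$ and the positive roots under conjugation. Conjugacy of maximal tori and simple transitivity of the Weyl group on chambers give $G'=G^0K$ and $K\cap G^0=T$.

The group $K$ preserves $U$, and $T$ acts on $U$ by scalars. So $K$ acts on the lines of $U$ through a finite group, which lifts to a finite subgroup of $SL(U)$. Lemma 10 provides a unit vector $z\in U$ whose line has at most $\exp(C\log^2n)$ images under $K$.

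For every nonzero $z'\in U$, the $G^0$-orbit of $z'^{\otimes k}$ spans an irreducible module of highest weight $k\mu$. It follows that

$$N_k:=\dim\operatorname{span}\{(gz)^{\otimes k}:g\in G\}\le n^2k^\ell\exp(C\log^2n).$$

We conclude with an inequality of Barvinok (2002). The functions $g\mapsto(x^\top gz)^k$ lie in a translation-invariant subspace of $L^2(G)$ of dimension $N_k$. For an orthonormal basis $(\psi_i)$ of this subspace, $\sum_i|\psi_i(g)|^2$ is constant, hence equal to $N_k$. By Cauchy–Schwarz,

$$\max_g|x^\top gz|^{2k}\le N_k\int|x^\top gz|^{2k}dg .$$

Since $\mathbb E|X^\top z|^{2k}\le(2k)^k$, we get $\mathbb E\max_g|X^\top gz|\le\sqrt{2k}\,N_k^{1/(2k)}$. The real or the imaginary part of $z$ is a vector of $E$ with norm at least $1/\sqrt2$. Therefore $m\le4kN_k^{1/k}$. For $k=\lceil3+\ell\log(2+\ell)+\log^2n\rceil$, we have $N_k^{1/k}\le C$, which proves (b).

**Proof of (c).** Let $n=2^r$ with $r$ large, and index coordinates by $\mathbb F_2^r$. Call $q:\mathbb F_2^r\to\mathbb F_2$ quadratic if it has degree at most two. Let $G$ be generated by the normalized Hadamard matrix $\mathsf H$ and the matrices $M_q=\operatorname{diag}((-1)^{q(x)})$ with $q$ quadratic. It lies in the real Clifford group, which is finite (Nebe et al., 2001). It contains $-I$, so it fixes no nonzero vector. Let $u$ be any unit vector.

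*The vector is spread out in one of two bases.* We use the uncertainty argument of Donoho and Stark (1989). Let $A=\{x:u_x^2>2^{-r/4}\}$, and define $A'$ in the same way from $\mathsf Hu$. Both sets have at most $2^{r/4}$ elements. Let $\Pi_A$ and $\Pi_{A'}$ be the coordinate projections. Bounding an operator norm by a Frobenius norm,

$$\|\Pi_A+\mathsf H\Pi_{A'}\mathsf H\|_{\rm op}\le1+\|\Pi_A\mathsf H\Pi_{A'}\|_{\rm op}\le1+2^{-r/4}\le3/2 .$$

Replacing $u$ by $\mathsf Hu$ if needed, we may assume $\sum_{x\notin A}u_x^2\ge1/4$. Let $p$ be the probability measure proportional to $u_x^2\mathbf 1_{x\notin A}$. Then

$$\max_xp(x)\le2^{2-r/4},\qquad\|M_qu-u\|^2\ge p(q=1).\tag{4}$$

*Large sets impose many conditions on quadratics.* Let $s=\lfloor r/5\rfloor$ and $t=\binom s2$. We claim that on any set $\Sigma\subset\mathbb F_2^r$ with more than $2^{s+2}$ points, the restrictions of quadratics span a space of dimension at least $t$.

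Under a uniformly random affine map to $\mathbb F_2^s$, the images of distinct points are uniform and pairwise independent. By Chebyshev's inequality, a given point is missed by the image of $\Sigma$ with probability less than $1/4$. So some affine image of $\Sigma$ covers more than three quarters of $\mathbb F_2^s$. A nonzero quadratic on $\mathbb F_2^s$ is nonzero on at least a quarter of the points. Pulling quadratics back to $\Sigma$ is therefore injective, which proves the claim.

*Small balls.* Draw $q$ uniformly and $x_1,\dots,x_t$ independently from $p$. Fix $x_1,\dots,x_j$ with $j<t$. Consider the points where evaluation of quadratics is a linear combination of the evaluations at $x_1,\dots,x_j$. By the claim, there are at most $2^{s+2}$ of them. By (4), their $p$-mass is at most $1/8$ for large $r$. At every other point, $q$ is uniform given $q(x_1)=\dots=q(x_j)=0$. Hence

$$\mathbb E_q\big[p(q=0)^t\big]\le(5/8)^t .$$

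Markov's inequality and (4) give

$$\mathbb P(\|M_qu-u\|<1/2)\le\mathbb P\big(p(q=0)>3/4\big)\le(5/6)^t .$$

The matrices $M_q$ form a group, so the same bound holds for balls centered at any $M_{q'}u$. Sudakov's minoration gives $\omega(u)^2\ge ct$, and $t\asymp\log^2n$. ∎

### A.5. Proof of Theorem 6

Sampling $n_{\rm syn}$ points from $P_{\sigma y}$ is a $G$-invariant randomized map of $y=X+v/\sigma$. Theorem 3(b), whose bound increases with $\Delta$, gives the privacy guarantee.

An infinite sample determines $P_V$ almost surely. Under the identifiability assumption, $G\theta\mapsto P_\theta$ is an injective Borel map on a Borel subset of the orbit space. By the Lusin–Souslin theorem it has a Borel inverse. So the infinite sample determines $GV$ almost surely, and by Proposition 1 its divergence equals $D_\alpha(Q_{v/\sigma},Q_{w/\sigma})$.

Rényi divergence is continuous along increasing $\sigma$-fields (van Erven and Harremoës, 2014), which gives the limit. The lower bound is Theorem 4 with radius $R/\sigma$ and distance $\Delta/\sigma$. ∎

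### A.6. Proof of Theorem 7

By invariance of $f$ and data processing, it suffices to compare the laws of $Z+\Gamma(\xi+v)$ and $Z+\Gamma(\xi+w)$.

Suppose first that $\xi$ and $\zeta$ are bounded. Repeat A.2 with $\alpha=1$, taking $p_t$ and $q_t$ to be the densities of

$$Y_t=\sqrt tZ+\Gamma(\xi+v_t)\qquad\text{and}\qquad\sqrt tZ+\Gamma(\xi+w).$$

Let $\nu_{t,y}$ be the posterior of $\Gamma$ given $Y_t=y$. The evolution equations and (3) are unchanged.

The law of $\sqrt tZ+g\zeta$ does not depend on $g$, so it can serve as the reference law. By joint convexity of $D_1$, the mutual information between $\Gamma$ and $Y_t$ is at most

$$\int D_1\big(\sqrt tZ+g(\xi+v_t),\ \sqrt tZ+g\zeta\big)\,dg\le\frac{\mathbb E\|v_t+\xi-\zeta\|^2}{2t}\le\frac{R^2}{2t}.$$

This is the only use of $R$ in the proof of Theorem 3(a), so the divergence bound follows.

In general, project $\xi$ and $\zeta$ onto the centered ball of radius $j$. This projection is equivariant and 1-Lipschitz. The projected $\zeta$ is therefore still invariant, and the two second moments in the statement converge as $j\to\infty$, by dominated convergence. Weak lower semicontinuity of $D_1$ gives the divergence bound. The Fisher bound follows from Fatou's lemma, as in A.2. ∎
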